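# EXISTENCE AND DOMINATION IN MULTIOBJECTIVE OPTIMIZATION WITH NONCONVEX ORDERING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized order optimality allows an arbitrary set $\Theta$ in place of an ordering cone, and the coderivative estimates of Huy, Mordukhovich and Yao for the resulting frontier maps assume the domination property. We ask which ordering sets guarantee that frontiers are nonempty and dominating. In finite dimensions, every nonempty compact set has an efficient point if and only if some nonzero linear functional is nonnegative on $\Theta$ near the origin. If $\Theta$ is closed and compactly epi-Lipschitzian, which covers all closed sets in finite dimensions, then all compact sets have the domination property if and only if $\Theta$ is locally transitive and its contingent cone at the origin is not a subspace. This cone is then convex, and $\Theta$ is invariant under it. For closed star-shaped sets we settle both questions in every Banach space. Finally, every infinite-dimensional Banach space contains an epi-Lipschitzian ordering set for which all weakly compact sets have the domination property, although no nonzero continuous linear functional is nonnegative on it near the origin.

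*Mathematics Subject Classification:* 90C29, 49J53, 46B20.

*Key words and phrases:* Generalized order optimality, Frontier maps, Domination property, Nonconvex ordering sets, Local transitivity.

## 1. INTRODUCTION

This paper studies the conditions that an ordering set must satisfy for the frontier maps of *generalized order optimality* to have nonempty values and the *domination property*.

Let $X$, $Y$, and $Z\ne\{0\}$ be real Banach spaces, and let $0\in\Theta\subset Z$. Given $f\colon X\times Y\to Z$ and $G\colon X\rightrightarrows Y$, consider the problems

$$\text{minimize}_\Theta\ f(x,y)\quad\text{subject to}\quad y\in G(x),\tag{1.1}$$

with the *image map* $\Sigma(x):=f(x,G(x))$ and the *frontier map*

$$\mathcal F(x):=\operatorname{Eff}(\Sigma(x)|\Theta).\tag{1.2}$$

Efficiency is understood as in [18, Subsection 5.3.1]; see Definition 2.1. Huy, Mordukhovich and Yao [13] estimate coderivatives of $\mathcal F$ without requiring $\Theta$ to be convex or conic. Their estimates assume the domination property

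$$\mathcal F(x)+\Theta=\Sigma(x)+\Theta,\qquad x\in X,\tag{1.3}$$

and concern directions from the *dual interior set*

$$\Theta^*_>:=\{z^*\in Z^*\mid \exists\,\alpha>0\ \text{ with }\ \langle z^*,\theta\rangle\ge\alpha\|\theta\|\ \text{ for all }\theta\in\Theta\}.$$

For a closed convex pointed cone $\Theta\neq\{0\}$, property (1.3) follows from the compactness of $\Sigma(x)$. It is natural to ask for which other ordering sets this remains true, and for which of them compactness gives at least $\mathcal F(x)\ne\emptyset$.

For convex cones there is an extensive theory of existence and domination; see [4, 11, 17, 20]. Maximal elements of compact sets are also classical for closed transitive relations [23] and for acyclic relations with open lower sections [2, 22]. Nonconvex ordering sets are treated by nonlinear scalarization in [9, 24], and variable domination structures are studied in [1]. We know of no necessary and sufficient conditions on a nonconvex set $\Theta$ for either of the two questions above.

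Our *main goal* is to find such conditions. Call $\Theta$ *locally transitive* if $\theta+\theta'\in\Theta$ whenever $\theta,\theta'\in\Theta$ and $\theta'$ is small enough, where the meaning of "small" may depend on $\theta$. We prove the following.

1. In finite dimensions, all nonempty compact sets have efficient points exactly when a nonzero linear functional is nonnegative on $\Theta$ near the origin. For closed star-shaped sets in a Banach space, the criterion holds after $\Theta$ is replaced by its *thick part*.
2. For closed compactly epi-Lipschitzian sets $\Theta$, all compact sets have the domination property exactly when $\Theta$ is locally transitive and its contingent cone $K$ at the origin is not a subspace. In this case $K$ is convex and $\Theta+K=\Theta$. Hence such a set that is either convex or conic must be both. On the other hand, the preference may have cycles and need not be transitive on any neighborhood of the origin.
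3. For closed sets with $\Theta^*_>\ne\emptyset$ and $K\ne\{0\}$, local transitivity is equivalent to the domination property of all closed bounded sets.
4. The criterion in the first sentence of item 1 fails in every infinite-dimensional Banach space, even for epi-Lipschitzian sets that give domination for all weakly compact sets.

Section 2 contains definitions and a lemma on thick points. Sections 3 and 4 deal with existence and domination, respectively. Section 5 constructs the ordering set of item 4, and Section 6 gives consequences for the frontier map (1.2).

We write $\mathbb B$ for the closed unit ball and $\mathbb N:=\{1,2,\ldots\}$. Topological notions refer to the norm unless another topology is named.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

**Definition 2.1. (efficient points).** A point $\bar z\in\Omega\subset Z$ belongs to $\operatorname{Eff}(\Omega|\Theta)$ if there are a neighborhood $V$ of $\bar z$ and a sequence $v_k\to0$ such that $\bar z-z\notin\Theta-v_k$ for all $z\in\Omega\cap V$ and $k\in\mathbb N$. Equivalently,

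$$\bar z\notin\operatorname{int}\big[(\Omega\cap V)+\Theta\big]\quad\text{for some neighborhood }V\text{ of }\bar z.\tag{2.1}$$

This is [13, Definition 3.1] applied to $-\Theta$. With our sign, $\Theta=\mathbb R^m_+$ describes minimization, in agreement with (1.3).

If $\bar z+v=z+\theta$ with $\|v\|\le\eta/2$ and $\|z-\bar z\|\le\eta/2$, then $\|\theta\|\le\eta$. Hence efficiency involves only the small elements of $\Theta$, and for $\eta>0$ we have

$$\Theta_1\cap\eta\mathbb B\subset\Theta_2\ \Longrightarrow\ \operatorname{Eff}(\Omega|\Theta_2)\subset\operatorname{Eff}(\Omega|\Theta_1).\tag{2.2}$$

**Definition 2.2. (existence and domination).** The set $\Theta$ has the *existence property* if $\operatorname{Eff}(\Omega|\Theta)\ne\emptyset$ for every nonempty compact $\Omega$. A set $\Omega$ has the *domination property* if $\operatorname{Eff}(\Omega|\Theta)+\Theta=\Omega+\Theta$. We call $\Theta$ *dominating* if every compact set has the domination property.

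Domination says that every nonempty *section* $\Omega\cap(w-\Theta)$, $w\in Z$, contains an efficient point of $\Omega$.

**Definition 2.3. (local transitivity and thick points).**

(i) The set $\Theta$ is *locally transitive* if for each $\theta\in\Theta$ there is $\eta>0$ with $\theta+(\Theta\cap\eta\mathbb B)\subset\Theta$.

(ii) A point $\theta\in Z$ is *thick* for $\Theta$ if for each $\eta>0$ there is a compact set $C\subset\eta\mathbb B$ with $\theta\in\operatorname{int}(\Theta+C)$. The set of thick points is denoted by $\operatorname{th}\Theta$.

Throughout the paper,

$$K:=\{e\in Z\mid\exists\,t_j\downarrow0,\ e_j\to e\ \text{ with }\ t_je_j\in\Theta\}$$

is the *contingent cone* to $\Theta$ at the origin, and

$$\Gamma:=\{s\in Z\mid\Theta+s\subset\Theta\}=\bigcap_{\theta\in\Theta}(\Theta-\theta).$$

Clearly $K$ is closed, $0\in\Gamma\subset\Theta$, and $\Gamma+\Gamma\subset\Gamma$.

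We will use the condition

$$t\mathbb B\subset\Theta+tC\quad\text{for some compact }C\text{ and all small }t>0.\tag{2.3}$$

It holds if $\Theta$ is compactly epi-Lipschitzian around the origin in the sense of Borwein and Strójwas [5]. In particular, it is automatic in finite dimensions. It implies $0\in\operatorname{th}\Theta$.

The set $\Theta$ is *star-shaped* if $t\Theta\subset\Theta$ for $0\le t\le1$. This class includes cones and convex sets containing the origin. For star-shaped $\Theta$,

$$\theta\in\operatorname{int}(\Theta+C)\ \Longrightarrow\ t\theta\in\operatorname{int}(\Theta+tC),\qquad0<t\le1.\tag{2.4}$$

The next lemma shows that compact sets detect only the thick part of $\Theta$.

**Lemma 2.4. (thick part of an ordering set).** *Let $\Theta$ be closed. Then:*

*(i) $\operatorname{th}\Theta$ is a closed subset of $\Theta$, and it equals $\Theta$ if $\dim Z<\infty$.*

*(ii) $\operatorname{int}(\Theta+C)\subset\operatorname{th}\Theta+C$ for every compact set $C$.*

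*(iii) $0\notin\operatorname{th}\Theta$ if and only if $\operatorname{Eff}(\Omega|\Theta)=\Omega$ for every compact set $\Omega$.*

*Proof.* Suppose that $\theta_j\to\theta$ and $\theta_j\in\operatorname{int}(\Theta+C_j)$ with compact sets $C_j\subset\eta_j\mathbb B$, $\eta_j\to0$. Translating $C_j$ by $\theta-\theta_j$ shows that $\theta$ is thick. Thus $\operatorname{th}\Theta$ is closed. The rest of (i) is immediate.

Let $y\in\operatorname{int}(\Theta+C)$ and $j\in\mathbb N$. Write $C$ as a finite union of compact sets of diameter at most $1/j$. Their sums with $\Theta$ are closed and cover a neighborhood of $y$. Hence one of these pieces, say $C_j$, admits a point $y_j\in\operatorname{int}(\Theta+C_j)$ with $\|y_j-y\|\le1/j$. Pick $c_j\in C_j$. Along a subsequence, $c_j\to c\in C$. Since $y_j-c_j\in\operatorname{int}(\Theta+C_j-c_j)$, the first paragraph gives $y-c\in\operatorname{th}\Theta$. This proves (ii).

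If $0\notin\operatorname{th}\Theta$, we get (2.1) by taking $C=(\Omega-\bar z)\cap\eta\mathbb B$ with small $\eta$. If $0\in\operatorname{th}\Theta$, choose compact sets $C_j\subset j^{-1}\mathbb B$ with $0\in\operatorname{int}(\Theta+C_j)$. The origin is then a nonefficient point of the compact set $\{0\}\cup\bigcup_jC_j$. ∎

We need four classical results.

**(F1)** (Steinitz [19].) If $Q\subset\mathbb R^n$ and $0\in\operatorname{int}\operatorname{conv}Q$, then the same holds for a subset of $Q$ with at most $2n$ points.

**(F2)** (Grothendieck; see [16, Proposition 1.e.2].) Every compact subset of $Z$ lies in $\{\sum_i\lambda_ix_i\mid\sum_i|\lambda_i|\le1\}$ for some sequence $x_i\to0$.

**(F3)** (Ekeland [8].) Let $g$ be continuous and bounded below on a complete metric space $(Q,d)$, and let $q_0\in Q$. Then there is $q\in Q$ with $g(q)+d(q,q_0)\le g(q_0)$ and $g(q')+d(q',q)>g(q)$ for all $q'\ne q$.

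**(F4)** (Dvoretzky [7].) For each $N$, every infinite-dimensional Banach space contains vectors $x_1,\ldots,x_N$ with $|t|_2\le\|\sum_it_ix_i\|\le2|t|_2$ for all $t\in\mathbb R^N$.

## 3. EXISTENCE OF EFFICIENT POINTS

We begin with finite dimensions, where no assumption on the ordering set is needed.

**Theorem 3.1. (existence in finite dimensions).** *For any set $\Theta\subset\mathbb R^n$ containing the origin, the following are equivalent:*

*(a) $\Theta$ has the existence property.*

*(b) Every compact convex body with $C^1$ boundary has an efficient point.*

*(c) There are $z^*\ne0$ and $\eta>0$ with $\langle z^*,\theta\rangle\ge0$ for all $\theta\in\Theta\cap\eta\mathbb B$.*

*Proof.* Under (c), a minimizer of $z^*$ on $\Omega$ is efficient with respect to the half-space $\{z\mid\langle z^*,z\rangle\ge0\}$. By (2.2) it is efficient with respect to $\Theta$. Thus (c) implies (a), which obviously implies (b).

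Suppose that (c) fails, and use the Euclidean norm. By separation, $0\in\operatorname{int}\operatorname{conv}(\Theta\cap2^{-k}\mathbb B)$ for every $k$. By (F1) there are sets $F_k\subset\Theta\cap2^{-k}\mathbb B$ of at most $2n$ points with $0\in\operatorname{int}\operatorname{conv}F_k$. Define

$$\Omega:=\mathbb B+\sum_{k=1}^\infty\ \sum_{\theta\in F_k}[-\theta,\theta].$$

The lengths of the segments are summable, so $\Omega$ is a compact convex body. Its boundary is $C^1$ because a ball is a summand. Interior points of $\Omega$ are not efficient, since $0\in\Theta$.

Let $\bar z$ be a boundary point with outer unit normal $u$, and write

$$\bar z=b+\sum_k\sum_{\theta\in F_k}t_{k,\theta}\,\theta,\qquad b\in\mathbb B,\quad|t_{k,\theta}|\le1.$$

Each term maximizes $\langle u,\cdot\rangle$ on its summand. Hence $b=u$, and $t_{k,\theta}=1$ whenever $\langle u,\theta\rangle>0$.

For each $k$ choose $\theta_k\in F_k$ with $\langle u,\theta_k\rangle>0$. Changing its coefficient to $-1$ gives $\bar z-2\theta_k\in\Omega$. For small $t>0$ we have $\|u-t\theta_k\|<1$, and so $\bar z-t\theta_k\in\operatorname{int}\Omega$. By convexity, $\bar z-\theta_k\in\operatorname{int}\Omega$. Since $\theta_k\to0$, every neighborhood $V$ of $\bar z$ satisfies $\bar z\in\operatorname{int}(\Omega\cap V)+\theta_k$ for large $k$. Thus $\bar z$ is not efficient, and (b) fails. ∎

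Condition (c) cannot be read off from tangents or normals at the origin. For instance, the smooth set $\Theta=\{(s,t)\in\mathbb R^2\mid t\ge-s^4\}$ violates (c), although the lowest point of every disc is efficient.

In infinite dimensions, parts of $\Theta$ that are not thick must be discarded.

**Theorem 3.2. (existence for star-shaped ordering sets).** *A closed star-shaped subset $\Theta$ of a Banach space has the existence property if and only if some nonzero $z^*\in Z^*$ is nonnegative on $\operatorname{th}\Theta$. If there is no such functional, some nonempty compact convex set has no efficient point.*

*Proof.* Put $\Theta_0:=\operatorname{th}\Theta$. Suppose that $z^*\neq0$ is nonnegative on $\Theta_0$, and let $\bar z$ minimize $z^*$ on a compact set $\Omega$. By Lemma 2.4(ii), the open set $\operatorname{int}(\Omega+\Theta)$ lies in $\{z\mid\langle z^*,z-\bar z\rangle\ge0\}$. It therefore does not contain $\bar z$, and $\bar z$ is efficient.

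Now suppose that every nonzero functional is negative somewhere on $\Theta_0$. Then $\Theta_0\ne\emptyset$. By (2.4) and Lemma 2.4(i), $0\in\Theta_0$. By Lemma 2.4(ii), there are $\delta>0$ and a compact set $C$ with

$$\delta\mathbb B\subset\Theta_0+C.$$

Put $\beta(u):=\sup_{c\in C}|\langle u,c\rangle|$. This function is weak\* continuous on bounded subsets of $Z^*$. Thus

$$U:=\{z^*\in Z^*\mid\|z^*\|\le1/\delta,\ \beta(z^*)=1\}$$

is weak\* compact and does not contain zero. Choose a finite set $F\subset\Theta_0$ such that each $z^*\in U$ is negative at some point of $F$.

*Step 1: an auxiliary space.* For $\theta\in\Theta_0$ choose compact sets $C_{\theta,j}\subset4^{-j}\mathbb B$ with $\theta\in\operatorname{int}(\Theta+C_{\theta,j})$. The set $C_\theta:=\{0\}\cup\bigcup_j2^jC_{\theta,j}$ is compact. Associate with $C$ and with each $C_\theta$ a null sequence as in (F2).

In countably many enlargement steps we obtain a countable subspace $D\subset Z$ over the rationals with these properties:

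- $D$ contains $F$ and the sequence associated with $C$;
- $D$ contains the sequence associated with $C_\theta$ for every $\theta\in D\cap\Theta_0$;
- for each $d\in D\cap\delta\mathbb B$ there is $\theta\in D\cap\Theta_0$ with $d-\theta\in C$.

List the countably many sequences just mentioned, together with the elements of $D$ viewed as one-term sequences. Multiply the $n$th of them by a positive number so that its terms lie in $n^{-1}\mathbb B$. Merge the results into one null sequence $\{x_i\}$. The set

$$P_1:=\Big\{\sum_i\lambda_ix_i\ \Big|\ \sum_i|\lambda_i|\le1\Big\}$$

is compact. Let $W$ be its linear span, normed by the gauge of $P_1$. Then $W$ is a Banach space continuously embedded in $Z$, and $D$ is dense in $W$. The sets $C$ and $C_\theta$, $\theta\in D\cap\Theta_0$, are bounded in $W$.

*Step 2: every nonzero $u\in W^*$ takes both signs on $D\cap\Theta_0$.* It suffices to exclude the case $u\ge0$ on this set. In that case the third property of $D$ gives $\langle u,d\rangle\ge-\beta(u)$ on $D\cap\delta\mathbb B$. By symmetry, rational scaling, and density,

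$$|\langle u,w\rangle|\le\delta^{-1}\beta(u)\|w\|\quad\text{for all }w\in W,$$

where $\|\cdot\|$ is the norm of $Z$. Hence $\beta(u)>0$. By the Hahn–Banach theorem, $u/\beta(u)$ extends to an element of $U$. This extension is nonnegative on $F$, a contradiction.

*Step 3: a set without efficient points.* Following the smoothing device of Klee [15], put

$$\Omega:=P_1+\Big\{\sum_i2^{-i}\mu_ix_i\ \Big|\ \sum_i\mu_i^2\le1\Big\}.$$

This set is compact in $Z$, convex, and symmetric, and $P_1\subset\Omega\subset2P_1$. It is thus the closed unit ball of an equivalent norm $|\cdot|$ on $W$. The dual norm

$$\sup_i|\langle u,x_i\rangle|+\Big(\sum_i4^{-i}\langle u,x_i\rangle^2\Big)^{1/2}$$

is strictly convex, so $|\cdot|$ is Gâteaux differentiable away from zero.

Let $\bar z\in\Omega$. If $|\bar z|<1$, put $\theta:=0$. If $|\bar z|=1$, use Step 2 to choose $\theta\in D\cap\Theta_0$ at which the derivative of $|\cdot|$ at $\bar z$ is positive. In both cases $|\bar z-t\theta|<1$ for all small $t>0$.

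Given an open neighborhood $V$ of $\bar z$ in $Z$, fix such a number $t\le1$ with $\bar z-t\theta\in V$. Since $C_{\theta,j}\subset2^{-j}C_\theta$, we have

$$\bar z-t\theta+tC_{\theta,j}\subset\Omega\cap V\quad\text{for large }j.$$

By (2.4), $\bar z\in\operatorname{int}[(\Omega\cap V)+\Theta]$. Thus $\bar z$ is not efficient. ∎

For example, let $P\ne Z$ be a closed convex cone, let $e\in\operatorname{int}P$, and put $\Theta:=P\cup(-\mathbb R_+e)$. If $\dim Z=\infty$, then $\operatorname{th}\Theta=P$, and $\Theta$ has the existence property. If $\dim Z<\infty$, it does not.

## 4. CHARACTERIZATIONS OF THE DOMINATION PROPERTY

We first show that local transitivity produces a convex cone. The convexity of tangent cones to semigroups is a basic fact in [12]. Here the allowed size of a step depends on the point, so we use a flow-invariance argument of the Nagumo type; cf. [6].

**Lemma 4.1. (contingent cones of locally transitive sets).** *If $\Theta$ is closed and locally transitive, then $K=\{e\mid\mathbb R_+e\subset\Gamma\}$. In particular, $K$ is convex and $K\subset\Theta=\Theta+K$.*

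*Proof.* The inclusion "$\supset$" follows from $\Gamma\subset\Theta$. Let $e\in K$, with $t_j$ and $e_j$ as in the definition of $K$. Fix $\theta\in\Theta$ and $T,\varepsilon>0$. On $\Theta\times[0,T]$ consider the complete metric

$$d\big((\theta_1,s_1),(\theta_2,s_2)\big):=\|\theta_1-\theta_2-(s_1-s_2)e\|+\varepsilon|s_1-s_2|.$$

Apply (F3) to $g(\theta_1,s_1):=-2\varepsilon s_1$ and $q_0:=(\theta,0)$. The resulting point $q=(\theta',s)$ satisfies $\|\theta'-\theta-se\|\le\varepsilon s$.

Suppose that $s<T$. By local transitivity, $q_j:=(\theta'+t_je_j,s+t_j)$ belongs to $\Theta\times[0,T]$ for large $j$. Moreover,

$$g(q_j)+d(q_j,q)-g(q)=t_j(\|e_j-e\|-\varepsilon)<0$$

for large $j$, contrary to (F3). Hence $s=T$. Letting $\varepsilon\downarrow0$ gives $\theta+Te\in\Theta$. The convexity of $K$ now follows from $\Gamma+\Gamma\subset\Gamma$. ∎

Let $\mathcal M$ be the family of all sets $\bigcap_{i=1}^p(\Theta-\theta_i)$ with $p\in\mathbb N$ and $\theta_i\in\Theta$. Each $M\in\mathcal M$ contains the origin and satisfies $M+\Gamma\subset M$. The intersection of the whole family is $\Gamma$.

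The next proof combines the classical maximal-element argument of [23] with the sliding of a set along a ray, as in [9]. Sliding $\Theta$ itself does not suffice, because its translates may never leave $\Omega$. We slide a member of $\mathcal M$ instead.

**Theorem 4.2. (sufficient conditions for domination).** *Let $\tau$ be the norm or the weak topology of $Z$. Assume that $\Theta$ is $\tau$-closed and locally transitive and that $K$ is not a subspace. If $a\in\Omega$, $M_0\in\mathcal M$, and the set*

$$A:=\Omega\cap(a-M_0)$$

*is $\tau$-compact, then $A$ contains an efficient point of $\Omega$. In particular, every $\tau$-compact set has the domination property.*

*Proof.* The set $\Gamma$ is $\tau$-closed and is closed under addition. By compactness and Zorn's lemma, the family of sets $A\cap(z-\Gamma)$, $z\in A$, has a minimal member $A\cap(b-\Gamma)$. Thus

$$z\in A\cap(b-\Gamma)\ \Longrightarrow\ z-b\in\Gamma.\tag{4.1}$$

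By Lemma 4.1 there is $e\in K$ with $-e\notin K$. After multiplying $e$ by a positive number, we may assume that $-e\notin\Gamma$.

We claim that $A\cap(b-e-\Gamma)=\emptyset$. Indeed, if $b-e-s\in A$ with $s\in\Gamma$, then (4.1) gives $-e-s\in\Gamma$. Adding $s$ yields $-e\in\Gamma$, a contradiction.

By compactness, $A\cap(b-e-M)=\emptyset$ for some $M\in\mathcal M$. Since $a-b\in M_0$, the set $M_0-(a-b)$ also belongs to $\mathcal M$. Intersecting $M$ with it, we may assume that $b-M\subset a-M_0$.

As $M+\mathbb R_+e\subset M$, the sets

$$A_t:=\Omega\cap(b-te-M),\qquad t\ge0,$$

form a decreasing family of $\tau$-compact subsets of $A$. We have $b\in A_0$ and $A_1=\emptyset$. Put $\bar t:=\sup\{t\mid A_t\ne\emptyset\}$. By compactness and the closedness of $M$, there is $\bar z\in A_{\bar t}$.

Set $m:=b-\bar te-\bar z\in M$. Local transitivity, applied to the finitely many translates defining $M$, gives $\eta>0$ with

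$$m+(\Theta\cap\eta\mathbb B)\subset M.$$

Suppose that $\bar z-te=z+\theta$, where $z\in\Omega$, $\theta\in\Theta$, $\|z-\bar z\|\le\eta/2$, and $0<t\|e\|\le\eta/2$. Then $\|\theta\|\le\eta$, and so

$$b-(\bar t+t)e-z=m+\theta\in M.$$

Thus $z\in A_{\bar t+t}$, contrary to the definition of $\bar t$. This proves (2.1).

Finally, a section $\Omega\cap(w-\Theta)$ containing $a$ equals $\Omega\cap(a-M_0)$ for $M_0:=\Theta-(w-a)$. This gives the last assertion. ∎

We turn to the converse. If $0\notin\operatorname{th}\Theta$, then a closed set $\Theta$ is dominating for a trivial reason: by Lemma 2.4(iii), all points of all compact sets are efficient.

**Theorem 4.3. (characterization of dominating ordering sets).** *Let $\Theta$ be a closed subset of a Banach space.*

*(i) If $0\in\operatorname{th}\Theta$ and $\Theta$ is dominating, then $\Theta$ is locally transitive and $K$ is not a subspace of finite codimension.*

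*(ii) Assume (2.3), which always holds if $\dim Z<\infty$. Then $\Theta$ is dominating if and only if it is locally transitive and $K$ is not a subspace.*

*Proof.* To prove (i), fix $\theta\in\Theta$. We first show that

$$\theta+(\operatorname{th}\Theta\cap\eta\mathbb B)\subset\Theta\quad\text{for some }\eta>0.\tag{4.2}$$

Otherwise there are thick points $\theta_k\to0$ with $d_k:=\operatorname{dist}(\theta+\theta_k,\Theta)>0$. Note that $d_k\le\|\theta_k\|$. Choose compact sets $C_k\subset(d_k/2)\mathbb B$ with $\theta_k\in\operatorname{int}(\Theta+C_k)$, and put

$$\Omega:=\{0\}\cup\bigcup_k(C_k-\theta_k).\tag{4.3}$$

This set is compact, and $\Omega\cap(\theta-\Theta)=\{0\}$ by the choice of $d_k$. The origin is not efficient, because $0\in\operatorname{int}(C_k-\theta_k+\Theta)$ and the sets $C_k-\theta_k$ shrink to zero. This contradicts domination and proves (4.2).

Next take $0<\varepsilon\le\eta/2$. Since the origin is thick, Lemma 2.4(ii) gives a compact set $C\subset\varepsilon\mathbb B$ and a number $\delta\in(0,\varepsilon]$ such that

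$$\delta\mathbb B\subset(\operatorname{th}\Theta\cap\eta\mathbb B)+C.$$

By (4.2), $\theta+\delta\mathbb B\subset\Theta+C$. Hence $\theta$ is thick. As $\theta$ was arbitrary, $\operatorname{th}\Theta=\Theta$, and (4.2) is local transitivity.

Suppose that $K$ is a subspace with a finite-dimensional complement $F$. The origin is isolated in $\Theta\cap F$, since otherwise $K\cap F$ would contain a unit vector. For small $\rho>0$, the compact set $\Omega:=F\cap\rho\mathbb B$ therefore satisfies $\Omega\cap(-\Theta)=\{0\}$. By Lemma 4.1, $(\Omega\cap V)+\Theta$ contains $(\Omega\cap V)+K$. The latter is a neighborhood of zero whenever $V$ is. Thus domination fails, and (i) is proved.

Sufficiency in (ii) is Theorem 4.2. For necessity, recall that (2.3) implies $0\in\operatorname{th}\Theta$. It also implies $\mathbb B\subset K+C$: for $v\in\mathbb B$, write $t_jv=\theta_j+t_jc_j$ with $t_j\downarrow0$, and pass to a convergent subsequence of $\{c_j\}$. If $K$ is a subspace, the quotient $Z/K$ thus has a compact unit ball and is finite-dimensional. Now apply (i). ∎

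**Corollary 4.4. (convex or conic ordering sets).** *A closed star-shaped set $\Theta$ is dominating if and only if either $0\notin\operatorname{th}\Theta$, or $\Theta$ is a convex cone that is not a subspace.*

*Proof.* Sufficiency follows from Lemma 2.4(iii) and Theorem 4.2. Conversely, let $\Theta$ be dominating with $0\in\operatorname{th}\Theta$. Star-shapedness gives (2.3) and $\Theta\subset K$. Theorem 4.3(ii) and Lemma 4.1 show that $K\subset\Theta$ and that $K$ is convex and not a subspace. ∎

The estimates of [13] have content only when $\Theta^*_>\ne\emptyset$. In that setting, compactness and condition (2.3) can both be dropped.

**Theorem 4.5. (domination for closed bounded sets).** *Let $\Theta$ be closed, with $\Theta^*_>\ne\emptyset$ and $K\ne\{0\}$. Then every closed bounded set has the domination property if and only if $\Theta$ is locally transitive.*

*Proof.* Suppose that local transitivity fails at $\theta$. Take $\theta_k\in\Theta$ with $\theta_k\to0$ and $d_k:=\operatorname{dist}(\theta+\theta_k,\Theta)>0$. The set (4.3) with $C_k:=(d_k/2)\mathbb B$ is closed and bounded. As above, it fails the domination property.

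Conversely, let $\langle z^*,\cdot\rangle\ge\alpha\|\cdot\|$ on $\Theta$ with $\alpha>0$, and fix $e\in K\setminus\{0\}$. By Lemma 4.1, $e\in\Theta$. Let $A:=\Omega\cap(w-\Theta)$ be a nonempty section of a closed bounded set. By (F3) there is $\bar z\in A$ with

$$\langle z^*,\bar z-z\rangle<\alpha\|\bar z-z\|\quad\text{for all }z\in A\setminus\{\bar z\}.\tag{4.4}$$

Suppose that $\bar z-te=z+\theta$ with $z\in\Omega$ close to $\bar z$, with $\theta\in\Theta$, and with small $t>0$. Local transitivity at $w-\bar z$ and Lemma 4.1 give

$$w-z=(w-\bar z)+\theta+te\in\Theta,$$

so $z\in A$. Furthermore, $\langle z^*,\bar z-z\rangle\ge\alpha(\|\theta\|+t\|e\|)$. The right-hand side is positive and is at least $\alpha\|\bar z-z\|$. This contradicts (4.4), and so $\bar z$ is efficient. ∎

The test sets (4.3) are disconnected. However, the convexity of $K$ is already forced by Euclidean balls. The invariance argument below is that of Bony [3].

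**Proposition 4.6. (domination for balls).** *Let $\Theta\subset\mathbb R^n$ be closed. If every closed Euclidean ball has the domination property, then $K$ is convex and $\Theta+K=\Theta$.*

*Proof.* Fix $e\in K$, with $t_j$ and $e_j$ as in the definition of $K$. Let $\theta'$ be a nearest point in $\Theta$ to some $y$, and put $u:=y-\theta'$. We claim that $\langle u,e\rangle\le0$.

We may assume that $u\ne0$. The closed ball $B$ with center $\theta'+u/2$ and radius $\|u\|/2$ meets $\Theta$ only at $\theta'$. By domination, $-\theta'$ is an efficient point of $-B$. If $\langle u,e\rangle>0$, then $-\theta'-t_je_j\in\operatorname{int}(-B)$ for large $j$, which contradicts (2.1). The claim follows.

For $\theta\in\Theta$ put $g(t):=\operatorname{dist}^2(\theta+te,\Theta)$. The claim gives $g(t+s)\le g(t)+s^2\|e\|^2$ for $t,s\ge0$. Subdividing $[0,t]$ finely yields $g(t)=0$. Thus $K=\{e\mid\mathbb R_+e\subset\Gamma\}$, and both assertions follow. ∎

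**Example 4.7. (domination without transitivity).** Let $\varphi\colon\mathbb R\to\mathbb R$ be continuous and locally Lipschitzian away from zero. Assume that $\varphi(0)=0$ and that $\varphi(s)/|s|\to\infty$ as $s\to0$. For each $s$ we have $\varphi(s+h)\le\varphi(s)+\varphi(h)$ when $h$ is small. Hence $\Theta:=\operatorname{epi}\varphi$ is locally transitive. Since $K=\{0\}\times\mathbb R_+$, the set $\Theta$ is dominating.

Take, in particular,

$$\varphi(s):=\sqrt{|s|}\,\big(2+\sin(1/s)\big)-s^2.$$

Then $(\pm3,0)\in\operatorname{int}\Theta$, so the strict preference has cycles of length two. Moreover, $\varphi$ is not subadditive on any neighborhood of zero. To see this, take $s=(2\pi j+3\pi/2)^{-1}$ and $s+h=(2\pi j+\pi/2)^{-1}$ with large $j$. Then $\varphi(s+h)\sim3\sqrt s$, whereas $\varphi(s)\sim\sqrt s$ and $\varphi(h)=O(s)$.

In contrast, the convex set $\operatorname{epi}(|s|+s^2)$ has a nonempty dual interior set and the existence property, but it is not dominating by Corollary 4.4.

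## 5. DOMINATION WITHOUT SUPPORTING FUNCTIONALS

In finite dimensions, a dominating set satisfies condition (c) of Theorem 3.1. We now show that this fails in every infinite-dimensional space, even for epigraphs of Lipschitz functions, all of whose points are thick.

The construction uses small vectors with zero sum that cannot be arranged in a short closed path. This phenomenon also underlies the failure of the Lévy–Steinitz rearrangement theorem in infinite dimensions; see [14].

**Theorem 5.1. (dominating sets with no local supporting functional).** *Let $Z=E\oplus\mathbb Re$ be an infinite-dimensional Banach space, where $E$ is a closed hyperplane. There is a $1$-Lipschitz function $\varphi\colon E\to\mathbb R$ with $\varphi(0)=0$ such that*

$$\Theta:=\{s+te\mid s\in E,\ t\ge\varphi(s)\}$$

*has the following properties:*

*(i) Every weakly compact set has the domination property.*

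*(ii) For each $\eta>0$, the set $\operatorname{int}(\Theta\cap\eta\mathbb B)$ contains finitely many points with sum zero. Hence no nonzero $z^*\in Z^*$ is nonnegative on $\Theta\cap\eta\mathbb B$.*

*Proof.* We construct continuous seminorms $p_n\le\|\cdot\|$ on $E$, with kernels of finite codimension, and functions $\psi_n\colon E\to\mathbb R$ by induction on $n$.

*Step 1: the $n$th function.* Put $N=N_n:=72n^4$. By (F4), choose $x_1,\ldots,x_N$ as there in $\bigcap_{j<n}\ker p_j$, understood as $E$ when $n=1$. Set

$$h_i=h_i^n:=\frac1n\Big(x_i-\frac1N\sum_{l=1}^Nx_l\Big).$$

Then $\sum_ih_i=0$ and $\|h_i\|\le2/n$.

Call a vector $m$ of $N$ nonnegative integers *admissible* if $|m|:=\sum_im_i\le N/2$. Put $h(m):=\sum_im_ih_i$. For admissible $m$,

$$\|h(m)\|^2\ge\frac1{n^2}\Big(\sum_im_i^2-\frac{|m|^2}N\Big)\ge\frac{|m|}{2n^2}.\tag{5.1}$$

Choose a norm-one functional norming each of the finitely many nonzero vectors $h(m)$ with admissible $m$. Let $p_n$ be the maximum of the absolute values of these functionals. Then $p_n(h(m))=\|h(m)\|$ for admissible $m$. Define

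$$\psi_n(s):=\min\Big\{p_n\big(s-h(m)\big)-\frac{|m|}{nN}\ \Big|\ m\text{ admissible}\Big\}.$$

This function is weakly continuous and satisfies

$$\psi_n\ge-\frac1{2n},\qquad|\psi_n(s)-\psi_n(s')|\le p_n(s-s'),\qquad\psi_n(h_i^n)\le-\frac1{nN_n}.\tag{5.2}$$

*Step 2: subadditivity.* We claim that

$$\psi_n(s+h)\le\psi_n(s)+\psi_n(h)\tag{5.3}$$

in each of two cases: when $\|h\|\le1/(10n)$, and when $\|s\|,\|h\|\le n$.

In the first case, (5.1) shows that every admissible $m\ne0$ satisfies

$$p_n\big(h-h(m)\big)-\frac{|m|}{nN}\ge\frac1n\Big(\frac1{\sqrt2}-\frac12\Big)-\frac1{10n}\ge\frac1{10n}\ge p_n(h).$$

Thus $\psi_n(h)=p_n(h)$, and (5.3) follows from (5.2). In particular, $\psi_n(0)=0$.

In the second case, let $m$ attain the minimum defining $\psi_n(s)$. Comparison with $m=0$ gives

$$\|h(m)\|\le2p_n(s)+\frac1{2n}\le3n.$$

By (5.1), $|m|\le18n^4=N/4$. The same bound holds for a minimizer $m'$ for $\psi_n(h)$. Hence $m+m'$ is admissible, and the triangle inequality gives (5.3).

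*Step 3: the ordering set.* Put $c_1:=1/2$, $c_{n+1}:=c_n/(8N_n)$, and

$$\varphi:=\sum_{n=1}^\infty c_n\psi_n.$$

This function is $1$-Lipschitz and vanishes at zero. It is weakly lower semicontinuous, since the functions $\psi_n+1/(2n)$ are nonnegative and weakly continuous. Thus $\Theta$ is weakly closed.

Given $s\in E$, choose $n_0\in\mathbb N$ with $n_0\ge\|s\|$, and let $\|h\|\le1/(10n_0)$. Then (5.3) holds for $n\le n_0$ by the first case, and for $n>n_0$ by the second. Hence $\varphi(s+h)\le\varphi(s)+\varphi(h)$, and $\Theta$ is locally transitive. We have $e\in K$, while $-e\notin K$ because $\varphi(s)\ge-\|s\|$. Theorem 4.2 now gives (i).

For $j<n$ we have $p_j(h_i^n)=0$, and so $\psi_j(h_i^n)=0$. Since $\sum_{j>n}c_j\le c_n/(4N_n)$, it follows from (5.2) that

$$\varphi(h_i^n)\le-\frac{c_n}{nN_n}+\frac2n\cdot\frac{c_n}{4N_n}<0.$$

Thus the points $h_i^n$ lie in $\operatorname{int}\Theta$, have norms at most $2/n$, and sum to zero. A nonzero functional that is nonnegative on $\Theta\cap\eta\mathbb B$ would be positive at all of these points for large $n$, which is impossible. This proves (ii). ∎

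For this ordering set, the strict preference has cycles with arbitrarily small steps, and $\Theta^*_>=\emptyset$. Nevertheless, (1.3) holds for every problem (1.1) with weakly compact images.

## 6. CONSEQUENCES FOR FRONTIER MAPS

Theorem 4.2 verifies assumption (1.3) from the data of the problem. It also extends to nontransitive orders the classical link between domination and lower semicontinuity of frontiers; cf. [21].

**Corollary 6.1. (domination and inner semicontinuity of frontier maps).** *Let $\Theta$ be closed and locally transitive, and assume that $K$ is not a subspace. Let $\Sigma$ have nonempty compact values. Then $\mathcal F$ has nonempty values, and (1.3) holds. If, in addition, $\Sigma$ is continuous at $\bar x$ in the Hausdorff metric and $\Sigma(\bar x)\cap(\bar z-\Gamma)=\{\bar z\}$, then*

$$\operatorname{dist}(\bar z,\mathcal F(x))\to0\quad\text{as }x\to\bar x.$$

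*Proof.* The first assertion is contained in Theorem 4.2. For the second, fix $\varepsilon>0$. By compactness there is $M\in\mathcal M$ with

$$\Sigma(\bar x)\cap(\bar z-M)\subset\bar z+\varepsilon\mathbb B.$$

Let $x_k\to\bar x$, and choose $a_k\in\Sigma(x_k)$ with $a_k\to\bar z$. Theorem 4.2 provides points $z_k\in\mathcal F(x_k)\cap(a_k-M)$. Since $\operatorname{dist}(z_k,\Sigma(\bar x))\to0$, this sequence is relatively compact, and its cluster points lie in $\Sigma(\bar x)\cap(\bar z-M)$. Hence $\limsup_k\|z_k-\bar z\|\le\varepsilon$. ∎

In finite dimensions, domination places the generalized frontier between two frontiers of an ordinary convex cone, provided that $K$ is pointed. Write

$$\operatorname{Min}(\Omega|K):=\{z\in\Omega\mid\Omega\cap(z-K)=\{z\}\}.$$

**Corollary 6.2. (comparison with Pareto frontiers).** *Let $\Theta\subset\mathbb R^n$ be closed, let every closed Euclidean ball have the domination property, and assume that $K\ne\{0\}$ and $K\cap(-K)=\{0\}$. Then $K$ is convex, and whenever $\Sigma(x)$ is compact,*

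$$\operatorname{Min}(\Sigma(x)|K)\subset\operatorname{cl}\mathcal F(x)\qquad\text{and}\qquad\mathcal F(x)\subset\operatorname{Eff}(\Sigma(x)|K).$$

*Proof.* Proposition 4.6 shows that $K$ is convex and that $K\subset\Theta$. The second inclusion thus follows from (2.2).

For the first inclusion we use the dilating cones of Henig [10]. Take a compact convex base $B_0$ of $K$. For large $j$, the cones $K_j:=\mathbb R_+(B_0+j^{-1}\mathbb B)$ are closed, convex, and pointed. They decrease to $K$ and satisfy $K\setminus\{0\}\subset\operatorname{int}K_j$. By the compactness of the unit sphere, $\Theta\cap\eta_j\mathbb B\subset K_j$ for some $\eta_j>0$.

Let $\bar z\in\operatorname{Min}(\Sigma(x)|K)$. Theorem 4.2, applied to $K_j$, and (2.2) give points $z_j\in\mathcal F(x)\cap(\bar z-K_j)$. Every cluster point of $\{z_j\}$ lies in $\Sigma(x)\cap(\bar z-K)=\{\bar z\}$. ∎

**Remark 6.3. (cases not covered).** For closed ordering sets, both questions are answered completely in finite dimensions, and for star-shaped sets in all Banach spaces. Two infinite-dimensional cases are not settled here.

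First, our results do not decide whether a closed locally transitive set with $0\in\operatorname{th}\Theta$ is dominating when $K$ is a subspace of infinite codimension. By Lemma 2.4(iii) and Theorems 4.2 and 4.3, this is the only remaining case among closed sets.

Second, we do not characterize the existence property for sets that are not star-shaped. Theorem 5.1 shows that, in every infinite-dimensional Banach space, the existence of a local supporting functional for $\operatorname{th}\Theta$ is not a necessary condition.
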